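# Optimal experimental designs for inverse polynomial regression models of higher degree

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the inverse quadratic regression model the classical locally optimal designs have as many support points as the model has parameters, and these points form a geometric progression. This paper investigates what remains of these two properties for an inverse polynomial of degree $n\ge2$. Every design can be replaced, without loss of information, by a design with at most $\lceil 3n/2\rceil$ support points, and on an open set of parameters the $D$-optimal design needs all of them. More generally, we find the exact maximal number of support points for rational models with prescribed numbers of real and complex poles. If the coefficients of the inverse polynomial are nonnegative, $n+1$ points suffice. However, for $n\ge 3$ the $D$-, $D_1$- and $E$-optimal designs on the half line are then never geometric, because their three smallest support points satisfy $u_1^2>u_0u_2$.

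## 1. Introduction

The inverse polynomial model of Nelder (1966) describes the mean of a response $Y$ at a dose $u\ge0$ by

$$
\mathbb E(Y|u)=\frac{u}{P(u)},\qquad P(u)=\theta_0+\theta_1u+\dots+\theta_nu^n. \tag{1.1}
$$

For $n=1$ this is the Michaelis–Menten model. For $n\ge2$ the response rises from zero and eventually returns to zero, as in many yield and lactation curves.

For $n=2$ the design problem has a simple solution. Cobby, Chapman and Pike (1986) and Haines (1992) found geometric allocation rules for the $D$-criterion. Dette and Kiss (2009) proved that, on a large design space, the $D$-, $D_1$-, $E$- and extrapolation optimal designs are all supported at three points in geometric progression. It makes no difference whether the zeros of $P$ are real or complex. These designs are thus *saturated*, meaning that they have as many support points as there are parameters, and they are *geometric*. We ask whether these are properties of inverse polynomials or only of the degree two.

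Saturated designs have been studied in much detail [see Yang (2010), Yang and Stufken (2012) or Dette and Schorning (2013)]. A model shows the *de la Garza phenomenon* if every design is dominated by a design with no more support points than parameters. Extending a result of He, Studden and Sun (1996), Dette and Melas (2011) established this phenomenon for rational models whose poles are real and lie on one side of the design interval. Dette, Haines and Imhof (1999) treated one pair of complex poles. For arbitrary poles, Papp (2012) obtained a bound which gives $2n+1$ support points in model (1.1). Concerning the spacing, Dette and Kiss (2012) explained the quadratic case by an invariance property of rational models with a palindromic denominator. We are not aware of a sharp bound for arbitrary poles, or of a result deciding whether geometric designs are optimal for $n\ge3$.

Section 2 introduces a class of rational models containing (1.1). In Section 3 we show that each pair of complex poles costs at most one additional support point, and we prove that the resulting bound is attained in every case. For model (1.1) the maximal number of support points is exactly $\lceil3n/2\rceil$. In Section 4 we prove that, for nonnegative coefficients, geometric allocation is optimal only in the quadratic model. Section 5 gives an explicit inverse cubic model whose $D$-optimal design has five support points.

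## 2. Preliminaries

We consider independent normal observations with constant variance and mean

$$
\eta(u)=\frac{uA(u)}{P(u)}. \tag{2.1}
$$

Here $P$ is as in (1.1), with $\theta_n>0$ and $P>0$ on $[0,\infty)$. The polynomial $A$ is monic of degree $p$, where $0\le p\le n-2$, and has no zero in common with $P$. The parameters are the coefficients of $P$ and the $p$ lower coefficients of $A$. Their number is $k+1$, where

$$k=n+p.$$

Model (1.1) is the case $p=0$. The design space is $\mathcal U=[s,t]$ with $0\le s<t$, or $\mathcal U=[s,\infty)$. All optimality statements are local, that is, they refer to a fixed parameter.

The derivative of $\eta$ in a direction $(\dot A,\dot P)$ is $u(\dot AP-A\dot P)/P^2$. Since $A$ and $P$ are coprime and $\deg\dot A<p$, it vanishes identically only if $\dot A=\dot P=0$. The components of the gradient are therefore a basis of

$$
\mathcal F=\{uQ(u)/P^2(u):\ \deg Q\le k\}.
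$$

Neither $D$-optimality nor the Loewner ordering depends on the choice of basis, and we use

$$
f(u)=\frac{u}{P^2(u)}(1,u,\dots,u^k)^T .
$$

For $p=0$ this is the gradient itself, up to sign. Note that $f(0)=0$ and $f(u)\to0$ as $u\to\infty$.

A design $\xi$ is a probability measure with finite support in $\mathcal U$, and $M(\xi)=\int ff^Td\xi$ is its information matrix. It is $D$-optimal if it maximizes $\det M(\xi)$. By the equivalence theorem of Kiefer and Wolfowitz (1960), this holds if and only if $M(\xi)$ is nonsingular and

$$
f^T(u)M^{-1}(\xi)f(u)\le k+1\qquad\text{for all }u\in\mathcal U. \tag{2.2}
$$

All $D$-optimal designs have the same information matrix, and equality holds in (2.2) at their support points. These facts are valid for any compact set of regression vectors spanning $\mathbb R^{k+1}$.

Points $u_0<\dots<u_k$ in $\mathcal U$ are called *Chebyshev points* if some $\phi\in\mathcal F$ satisfies $|\phi|\le1$ on $\mathcal U$ and $\phi(u_i)=(-1)^i$. They exist on compact subintervals of $(0,\infty)$, where the components of $f$ form a Chebyshev system [see Karlin and Studden (1966b)]. Because $f$ vanishes at $0$ and $\infty$, the cases $s=0$ and $t=\infty$ reduce to a sufficiently large compact subinterval. In model (1.1) the Chebyshev points support the following designs.

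- The $c$-optimal design, which minimizes $c^TM^-(\xi)c$, provided that $\det(f(x_1),\dots,f(x_k),c)\ne0$ for all distinct positive $x_1,\dots,x_k\in\mathcal U$ [Kiefer and Wolfowitz (1965)]. This covers the $D_1$-optimal design, where $c=(0,\dots,0,1)^T$, and extrapolation to a point $x>0$ outside $\mathcal U$, where $c=f(x)$.
- The $E$-optimal design, which maximizes the smallest eigenvalue of $M(\xi)$. Theorem 2.1 of Imhof and Studden (2001) requires that any $k$ components of $f$ also form a weak Chebyshev system, and this follows from Descartes' rule of signs.

## 3. The number of support points

Let $P$ have $m$ pairs of non-real zeros and $r$ real zeros, counted with multiplicity, so that $n=2m+r$. Put $\iota=\min\{r,1\}$ and

$$
N^*=\min\{\,k+m+\iota,\ 2n-\iota\,\}. \tag{3.1}
$$

**Theorem 3.1.** *For every design $\xi$ in model (2.1) there is a design $\tilde\xi$ with at most $N^*$ support points such that $M(\tilde\xi)\ge M(\xi)$. The $D$-optimal design is unique and has at most $N^*$ support points. If all coefficients of $P$ are nonnegative, both statements hold with $k+1$ in place of $N^*$.*

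**Proof.** In step (A) we reduce the assertion to counting the maxima of a rational function. Steps (B) and (C) give the two terms in (3.1). The arguments in (A) and (C) are of a classical type [see Karlin and Studden (1966a) and Dette and Melas (2011)].

**(A)** Let $\mathcal M$ be the convex hull of $0$ and the matrices $f(u)f^T(u)$, $u\in\mathcal U$. This set is compact. Choose $M^*\in\mathcal M$ of maximal trace subject to $M^*\ge M(\xi)$. Then $\mathcal M$ is disjoint from the open convex set $\{M:M>M^*\}$. Separation yields a nonnegative definite matrix $B\ne0$ with $\operatorname{tr}BM\le\operatorname{tr}BM^*$ for all $M\in\mathcal M$. Consequently $M^*$ is the information matrix of a design supported at the maximizers on $\mathcal U$ of

$$
d(u)=f^T(u)Bf(u)=\frac{u^2Q(u)}{P^4(u)},
$$

where $Q\not\equiv0$ is nonnegative on $\mathbb R$ and has degree at most $2k$.

By (2.2), all $D$-optimal designs are also supported at the maximizers of one such function. Their common information matrix specifies the integrals of $u^{2+i}/P^4$ for $0\le i\le2k$. These determine the weights as soon as there are at most $2k+1$ maximizers. Since $N^*\le 2n\le 2k$, it remains to bound the number $N$ of maximizers of $d$ on $\mathcal U$.

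**(B)** The function $d$ has at least $N$ local maxima in $(0,\infty)$. Indeed, if $s$ is a maximizer, we replace it by a point where $d$ is maximal on $[0,s]$, and we treat $t$ in the same way, using $d(0)=d(\infty)=0$. These local maxima are strict, so they persist if a small positive constant is added to $Q$. In this step we may therefore assume $Q>0$ on $\mathbb R$.

Let $P_1$ be the product of the distinct complex linear factors of $P$, and let $r'$ be the number of distinct real zeros. Then

$$
d'=\frac{uR}{P^4P_1},\qquad R=(2Q+uQ')P_1-4uQ\,\frac{P_1P'}{P},
$$

and $R$ is a nonzero polynomial of degree at most $2k+2m+r'$. The real zeros of $P$ are negative, and $d$ tends to $+\infty$ at each of them. Hence $R$ vanishes between any two of them and has at most $2k+2m+\iota$ positive zeros. The $N$ local maxima are separated by $N-1$ local minima. Thus $2N-1\le2k+2m+\iota$, which gives $N\le k+m+\iota$.

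**(C)** Return to the original $Q$. Choose $\lambda>0$ below $\max_{\mathcal U}d$, and so close to it that $d<\lambda$ somewhere between any two consecutive maximizers. The polynomial

$$F=\lambda P^4-u^2Q$$

has degree $4n$. It is negative at the maximizers, and positive at $0$, at points between the maximizers, and for large $|u|$. It therefore has at least $2N$ positive zeros, so $N\le2n$. If $P$ has a real zero, then $F\le0$ there. In that case $F$ also has a negative zero, and $N\le2n-1$.

Finally, let the coefficients of $P$ be nonnegative. Only the coefficients of $u^2,\dots,u^{2k+2}$ in $F$ can then be negative. By Descartes' rule $F$ has at most $2k+2$ positive zeros, counted with multiplicity. Hence $N\le k+1$. $\Box$

The main result of this section is that the bound (3.1) can never be improved.

**Theorem 3.2.** *For all $m,r,p\ge0$ with $n=2m+r\ge p+2$ there is a polynomial $P$, with $m$ pairs of non-real zeros and $r$ negative zeros, for which the $D$-optimal design in model (2.1) on $[0,\infty)$ has exactly $N^*$ support points.*

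**Proof.** We let the poles approach the design space. In the limit the model splits into several weighted polynomial regressions which share one parameter. If the speeds of approach are balanced, each regression involving the shared parameter spends one extra point on it. Step (A) defines the limiting problem, step (B) solves it, and step (C) carries out the approximation.

**(A)** Let $J=\{1,\dots,m\}$ if $r=0$, and $J=\{0,1,\dots,m\}$ otherwise. Define

$$
\begin{aligned}
&Y_j=\mathbb R, &&\omega_j(y)=(1+y^2)^{-2}, &&e_j=4\qquad(j\ge1),\\
&Y_0=[0,\infty), &&\omega_0(y)=y(1+y)^{-2r}, &&e_0=2r-1 .
\end{aligned}
$$

The function $y^i\omega_j(y)$ vanishes at infinity for $0\le i<e_j$ and is bounded for $i=e_j$. We have $e:=\sum_{j\in J}e_j=2n-\iota>k$ and $N^*=k+\min\{|J|,e-k\}$.

Choose integers $0\le l_j\le e_j$, with $l_j\ge1$ for $j\geq1$, such that

$$
\sum_{j\in J}l_j=k\qquad\text{and}\qquad J^*=\{j:l_j<e_j\}\ \text{ has }N^*-k\text{ elements}.
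$$

If $e-k\le|J|$, we take $l_j=e_j-1$ for $e-k$ indices and $l_j=e_j$ for the others. Otherwise $m\le k<\sum_j(e_j-1)$, and we can take $l_j<e_j$ for all $j$.

Label the coordinates of $\mathbb R^{k+1}$ by the pairs $(j,i)$ with $j\in J$, $0\le i<l_j$, and by one further symbol $*$. Let $c_j\ne0$ for $j\in J^*$ and $c_j=0$ for $j\notin J^*$. For $y\in Y_j$, let $\gamma_j(y)$ be the vector with entries

$$
y^i\omega_j(y)\ \text{ in position }(j,i),\qquad c_jy^{l_j}\omega_j(y)\ \text{ in position }*,
$$

and zeros elsewhere. The union $\Gamma$ of the origin and the curves $\gamma_j(Y_j)$ is compact. Different curves can meet only at the origin.

**(B)** We show that the numbers $|c_j|$ can be chosen so that, whatever their signs, every $D$-optimal design on $\Gamma$ has at least $N^*$ support points.

Put $\sigma_j=1/|J^*|$ for $j\in J^*$ and $\sigma_j=0$ otherwise. Terms multiplied by $\sigma_j=0$ are omitted below. For a design $\nu$ on $Y_j$ let

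$$\Delta_l(\nu)=\det\Big(\int y^{a+b}\omega_j^2\,d\nu\Big)_{0\le a,b<l},\qquad \Delta_0=1 .$$

Let $\nu_j$ maximize $(1-\sigma_j)\log\Delta_{l_j}+\sigma_j\log\Delta_{l_j+1}$, a criterion of the type considered by Dette (1990). A maximizer exists by compactness, since mass at infinity carries no information. Let $\pi_{j0},\pi_{j1},\dots$ be the orthonormal polynomials of $\omega_j^2d\nu_j$. Differentiating the criterion in the direction of a point mass gives

$$
d_j(y):=\omega_j^2(y)\Big(\sum_{i<l_j}\pi_{ji}^2(y)+\sigma_j\pi_{jl_j}^2(y)\Big)\le l_j+\sigma_j\qquad(y\in Y_j). \tag{3.2}
$$

Equality holds on the support of $\nu_j$, because $\int d_j\,d\nu_j=l_j+\sigma_j$.

The numbers $\tau_j=(l_j+\sigma_j)/(k+1)$ are positive and sum to one. Let $\nu$ be the design on $\Gamma$ which uses the measure $\tau_j\nu_j$ on the $j$th curve. For $j\in J^*$ choose

$$c_j^2=\sigma_j\beta_j^2/\tau_j,$$

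where $\beta_j$ is the leading coefficient of $\pi_{jl_j}$. A triangular change of coordinates in $\mathbb R^{k+1}$ transforms the entries of $\gamma_j$ into

$$
\tau_j^{-1/2}\pi_{ji}\,\omega_j\ \text{ in position }(j,i),\qquad \pm(\sigma_j/\tau_j)^{1/2}\pi_{jl_j}\,\omega_j\ \text{ in position }* .
$$

In these coordinates $M(\nu)$ is the identity matrix, since $\sum\sigma_j=1$. On the $j$th curve the left side of (2.2) equals $d_j/\tau_j$, which is at most $k+1$ by (3.2). Thus $\nu$ is $D$-optimal.

Now let $\nu'$ be any $D$-optimal design on $\Gamma$. It satisfies $M(\nu')=M(\nu)$ and is supported at points where equality holds in (3.2). If $j\notin J^*$, the diagonal block of $M(\nu')$ belonging to $j$ is nonsingular. So $\nu'$ has at least $l_j$ support points on the $j$th curve.

Let $j\in J^*$ and write $d_j=\omega_j^2q$, where $\deg q=2l_j$. The critical points of $d_j$ in the interior of $Y_j$ are zeros of

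$$
(1+y^2)q'-8yq\quad(j\ge1),\qquad (1+y)(2q+yq')-4ryq\quad(j=0).
$$

There are at most $2l_j+1$ of them, so $d_j$ has at most $l_j+1$ maximizers. Since $\Delta_{l_j+1}(\nu_j)>0$, it has exactly $l_j+1$, and they form the support of $\nu_j$.

If $l_j\ge1$, then in the original coordinates the row $(j,0)$ of $M(\nu')$ specifies the integrals of $y^i\omega_j^2$ over the $j$th curve for $0\le i\le l_j$. These determine the $l_j+1$ weights, so $\nu'$ agrees with $\tau_j\nu_j$ on this curve. The case $l_j=0$ can occur only for $j=0$. The one remaining weight is then determined by the entry $(*,*)$. Hence $\nu'$ has $l_j+1$ support points on the $j$th curve for every $j\in J^*$, and at least $\sum l_j+|J^*|=N^*$ support points altogether.

**(C)** For small positive numbers $\varepsilon_j$, $j\in J$, define

$$
P_\varepsilon(u)=(u+\varepsilon_0)^r\prod_{j=1}^m\big((u-j)^2+\varepsilon_j^2\big),\qquad
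v(u)=\frac{u\prod_{j\in J}(u-j)^{l_j}}{P_\varepsilon^2(u)} .
$$

On $I_j=\{u\ge0:|u-j|\le1/3\}$ we substitute $y=(u-j)/\varepsilon_j$ and obtain

$$
v(u)=\varepsilon_j^{\,l_j-e_j}\,y^{l_j}\omega_j(y)\,K_j(u), \tag{3.3}
$$

where $K_j$ collects the remaining factors. As all $\varepsilon_i$ tend to zero, $K_j$ converges uniformly on $I_j$ to a continuous function whose value $\kappa_j$ at $u=j$ is nonzero. Outside $\bigcup I_j$ the function $v$ stays uniformly bounded, because $k+1<2n$.

For $j\in J^*$ we give $c_j$ the sign of $\kappa_j$. We tie the $\varepsilon_j$ to a single parameter $\varepsilon\to0$ by

$$
\varepsilon_j^{\,e_j-l_j}=\varepsilon\kappa_j/c_j\quad(j\in J^*),\qquad \varepsilon_j=\varepsilon^2\quad(j\notin J^*).
$$

By the partial fraction decomposition, the functions

$$
g_*(u)=\varepsilon v(u),\qquad g_{ji}(u)=\frac{\varepsilon_j^{\,e_j-i}\,v(u)}{\kappa_j\,(u-j)^{l_j-i}}\qquad(j\in J,\ 0\le i<l_j)
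$$

form a basis of $\mathcal F$ for $P=P_\varepsilon$. Let $g$ be the vector of these functions. By (3.3) we have on $I_j$

$$
g_{ji}=y^i\omega_j(y)\frac{K_j(u)}{\kappa_j},\qquad
g_*=\begin{cases}c_jy^{l_j}\omega_j(y)K_j(u)/\kappa_j,& j\in J^*,\\ O(\varepsilon),& j\notin J^*.\end{cases} \tag{3.4}
$$

Outside $\bigcup I_j$ we have $g_*=O(\varepsilon)$. In particular, $g_*$ is uniformly bounded on $[0,\infty)$. Outside $I_j$ it follows that $g_{ji}=O(\varepsilon_j^{\,e_j-i}/\varepsilon)$. This tends to zero, being $O(\varepsilon_j)$ for $j\in J^*$ and $O(\varepsilon)$ for $j\notin J^*$.

In (3.4), the factor $K_j(u)/\kappa_j$ is bounded and tends to one uniformly for bounded $y$. The functions multiplying it vanish as $|y|\to\infty$. Therefore $g(u)-\gamma_j(y)\to0$ uniformly on $I_j$, and $g\to0$ uniformly outside $\bigcup I_j$. Thus $g([0,\infty))$ converges to $\Gamma$ in the Hausdorff distance, and the maximal determinants of the information matrices converge as well.

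Suppose that along a sequence $\varepsilon\to0$ the $D$-optimal designs had fewer than $N^*$ support points. Along a subsequence their weights and regression vectors would converge to a $D$-optimal design on $\Gamma$ with fewer than $N^*$ support points. This contradicts (B). So for small $\varepsilon$ there are at least $N^*$ support points, and by Theorem 3.1 there are exactly $N^*$. $\Box$

The design just constructed is also the $D$-optimal design on every interval containing its support. The last argument of the proof shows, moreover, that the number of support points is lower semicontinuous in $P$. Its largest value is therefore attained on an open set. Maximizing (3.1) over $m$ and $r$ gives the following result.

**Corollary 3.1.** *Let $\mathcal U=[0,\infty)$.*

*(a) In the inverse polynomial model (1.1) of degree $n\ge2$, the possible numbers of support points of the $D$-optimal design are exactly*

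$$n+1,\ n+2,\ \dots,\ \lceil3n/2\rceil .$$

*The largest value occurs on a nonempty open set of parameters, and every design is dominated by one with at most $\lceil3n/2\rceil$ support points.*

*(b) In model (2.1) the largest number is $\min\{p+3n/2,\,2n\}$ for even $n$, and $\min\{p+(3n+1)/2,\,2n-1\}$ for odd $n$. The de la Garza phenomenon holds for all parameters if and only if $n=2$, or $n$ is odd and $p=n-2$.*

**Remark 3.1.** Dette and Melas (2011) consider the model $A(u)/P(u)$ with an intercept, where $0\le p\le n-1$. For $P>0$ on $[0,\infty)$, the first two assertions of Theorem 3.1 and Theorem 3.2 hold in this model with

$$N^*=\min\{k+m+\iota,\ 2n\}.$$

The case $m=0$ is their bound, and the formula gives the exact answer for complex poles. The following changes are needed in the proofs.

Now $d=Q/P^4$, and $d'=R/(P^4P_1)$ with $\deg R\le2k+2m+r'-1$. If $r=0$, counting local maxima on $\mathbb R$ gives $2N-1\le2k+2m-1$. If $r\ge1$, then $R$ has at most $2k+2m$ zeros to the right of the largest real pole. The maximizers other than $s$ yield local maxima in this region, each preceded by a local minimum, so $2(N-1)\le2k+2m$. The polynomial $\lambda P^4-Q$ has at least $2N-1$ zeros, so $N\le 2n$.

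In the proof of Theorem 3.2 we drop the factor $u$ from $v$ and put $\omega_0(y)=(1+y)^{-2r}$ and $e_0=2r$, so that $e=2n$. Then $d_0$ has at most $2l_0$ critical points in $(0,\infty)$, and hence again at most $l_0+1$ maximizers in $[0,\infty)$.

## 4. Geometric allocation rules

In this section the coefficients of $P$ are nonnegative. This includes all denominators whose zeros have nonpositive real parts. By Theorem 3.1 the $D$-optimal design has exactly $k+1$ support points. For $k=2$, which is the inverse quadratic model, the designs of Dette and Kiss (2009) satisfy $u_1^2=u_0u_2$. In every other model this equality becomes a strict inequality.

**Theorem 4.1.** *Let $k\ge3$ and $\theta_0,\dots,\theta_n\ge0$. Let $u_0<\dots<u_k$ be either the support points of the $D$-optimal design in model (2.1) or Chebyshev points. If $u_0>s$, which always holds for $s=0$, then*

$$
u_1^2>u_0u_2 .
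$$

**Proof.** In step (A) we absorb all but three of the points into the denominator. Steps (B) and (C) treat the two kinds of points.

**(A)** Rescaling $u$, we may assume $u_0=1/\rho$ and $u_2=\rho$ with $\rho>1$. Suppose that $u_1\le1$. Note that $u_0,u_1,u_2$ are interior points of $\mathcal U$.

For the $D$-optimal design put $z_j=u_j$, $3\le j\le k$. For Chebyshev points with $\phi=uQ/P^2$, let $z_j$ be the zero of $Q$ in $(u_{j-1},u_j)$. In both cases $z_j>u_2$. Hence

$$
G(u)=P(u)\prod_{j=3}^k(1-u/z_j)^{-1/2}=\sum_{j\ge0}a_ju^j
$$

converges in a disc containing $[0,u_2]$. Since $\theta_0>0$ and $k\ge3$, all $a_j$ are positive.

The function $\mu(u)=uG'(u)/G(u)$ is the mean of the distribution on $\{0,1,\dots\}$ with weights proportional to $a_ju^j$. It is therefore positive and increasing. The function

$$
\chi(u)=\frac{u}{u-u_0}+\frac{u}{u-u_2}
$$

decreases on $(u_0,u_2)$ and satisfies $\chi(1)=1$, so $\chi(u_1)\ge1$. In both cases we will first show that $\mu(u_1)\ge1$. This implies $\mu(1)\ge1$, that is

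$$
\sum_{j\ge0}(j-1)a_j\ge0, \tag{4.1}
$$

and we will derive a contradiction to (4.1).

**(B)** The $D$-optimal design has equal weights, and its support maximizes $\prod_{i<j}(u_j-u_i)\prod_iu_i/P^2(u_i)$. At each interior support point we obtain

$$
\frac{2u_iP'(u_i)}{P(u_i)}=1+\sum_{j\ne i}\frac{u_i}{u_i-u_j}. \tag{4.2}
$$

In terms of $G$ this reads

$$
2\mu(u_i)=1+\sum_{j\in\{0,1,2\},\,j\ne i}\frac{u_i}{u_i-u_j}\qquad(i=0,1,2). \tag{4.3}
$$

For $i=1$ it gives $2\mu(u_1)=1+\chi(u_1)\ge2$, so (4.1) holds. For $i=0$ and $i=2$ the right side of (4.3) increases with $u_1$. Replacing $u_1$ by $1$ yields

$$
\mu(1/\rho)\le1-\delta,\qquad\mu(\rho)\le1+\delta,\qquad\text{where}\quad2\delta=1+\frac1{\rho-1}+\frac1{\rho^2-1}.
$$

Since $\mu>0$, we have $1/2<\delta<1$, and consequently $\rho>2$. The two inequalities for $\mu$ are equivalent to

$$
\sum_ja_j(j-1+\delta)\rho^{-(j-1)}\le0,\qquad\sum_ja_j(j-1-\delta)\rho^{j-1}\le0 .
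$$

Their sum is

$$
\sum_ja_j\psi(j-1)\le0,\qquad\psi(l)=(l+\delta)\rho^{-l}+(l-\delta)\rho^{l}. \tag{4.4}
$$

The function $\psi$ is odd, and $0<\psi(1)<\rho/2+2/\rho<\rho^2/2$. For $l\ge2$ we have

$$\psi(l)>(l-1)\rho^l\ge l\rho^2/2>l\psi(1).$$

Thus $\psi(j-1)\ge(j-1)\psi(1)$ for all $j\ge0$, with strict inequality for $j\ge3$. By (4.1) the sum in (4.4) is then positive, a contradiction.

**(C)** For Chebyshev points we have $\phi=uQ_2/G^2$ with a quadratic polynomial $Q_2$. Write $G^2=\sum b_ju^j$. The function $G^2-uQ_2=G^2(1-\phi)$ has double zeros at $u_0$ and $u_2$. Therefore

$$
G^2(u)\big(1-\phi(u)\big)=(u-u_0)^2(u-u_2)^2\,T(u), \tag{4.5}
$$

where $T(u)$ is the fourth divided difference of $G^2-uQ_2$ at $u_0,u_0,u_2,u_2,u$. The cubic $uQ_2$ does not contribute, so

$$
T(u)=\sum_{j\ge4}b_j\,h_{j-4}(u_0,u_0,u_2,u_2,u).
$$

Here $h_l$ is the complete homogeneous symmetric polynomial of degree $l$. In particular, $T$ is positive and increasing on $[0,u_2]$. Since $\phi(u_1)=-1$ and $\phi'(u_1)=0$, logarithmic differentiation of (4.5) gives

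$$
\mu(u_1)=\chi(u_1)+\frac{u_1T'(u_1)}{2T(u_1)}\ge1 .
$$

So (4.1) holds again.

Evaluating (4.5) at $u=0$ gives $a_0^2=T(0)$. From $\rho^i+\rho^{-i}\ge2$ we get

$$
h_l(u_0,u_0,u_2,u_2,0)=\sum_{i+j=l}(i+1)(j+1)\rho^{j-i}\ge\binom{l+3}{3}.
$$

For $i,j\ge2$ and $x=i+j-2$ we have

$$\binom{i+j-1}{3}=\frac{x(x^2-1)}6\ge\frac{x^2}4\ge(i-1)(j-1).$$

Inserting $b_l=\sum_{i+j=l}a_ia_j$ and discarding the positive terms with $i\le1$ or $j\le1$, we find

$$
a_0^2>\sum_{i,j\ge2}a_ia_j(i-1)(j-1)=\Big(\sum_{j\ge2}(j-1)a_j\Big)^2 .
$$

This contradicts (4.1). $\Box$

**Corollary 4.1.** *In model (1.1) on $[0,\infty)$, with $n\ge2$ and nonnegative coefficients, each of the $D$-, $D_1$- and $E$-optimal designs is geometric if $n=2$, and none of them is geometric if $n\ge3$. For $n\ge3$ an optimal extrapolation design on $[s,t]$ is not geometric either, provided that $s$ is not a support point.*

**Remark 4.1.** For the $D$-criterion the ratio $u_1^2/(u_0u_2)$ can be arbitrarily close to one. Let $k$ be even, $\mathcal U=[0,\infty)$ and $P(u)=\prod_{j=1}^n(1+u/\rho^{2j})$. Substitute $u_i=\rho^{i+2}x_i$ in (4.2), and multiply the equations with odd $i$ by $\rho$. The resulting system is regular at $1/\rho=0$, where it becomes

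$$
\frac{2x_i}{1+x_i}=1\quad(i\text{ even}),\qquad 2\Big(x_i-\frac1{x_i}\Big)=\frac{x_{i-1}}{x_i}-\frac{x_i}{x_{i+1}}\quad(i\text{ odd}).
$$

The point $x_0=\dots=x_k=1$ is a solution with nonsingular Jacobian. Hence (4.2) has a solution with $x_i\to1$ as $\rho\to\infty$.

The design with equal weights at these points is $D$-optimal. Indeed, write the left side of (2.2) as $u^2Q/P^4$. By (4.2) the polynomial $(k+1)P^4-u^2Q$ has $k+1$ double positive zeros. By Descartes' rule it has no further positive zeros, so it is nonnegative on $[0,\infty)$. The optimal design is thus asymptotically geometric, although by Theorem 4.1 it is never exactly so.

**Remark 4.2.** The sign condition cannot be dropped from Theorem 4.1. In the proof of Theorem 3.2 take $n=4$, $m=2$, $p=0$ and $(l_1,l_2)=(1,3)$. Two support points then tend to $1$ and four tend to $2$, so that $u_1^2/(u_0u_2)\to1/2$. We do not know whether, for $n\ge3$ and some negative coefficients, the entire $D$-optimal support can be a geometric progression.

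## 5. Further discussion

Table 5.1 compares the number of parameters with the exact number of support points needed in the worst case.

| degree $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| parameters | 3 | 4 | 5 | 6 | 7 | 8 |
| maximal number of support points | 3 | 5 | 6 | 8 | 9 | 11 |
| bound from Papp (2012) | 5 | 7 | 9 | 11 | 13 | 15 |

**Table 5.1.** *Numbers of support points in the inverse polynomial model (1.1).*

A search restricted to saturated designs can already miss the optimum in the inverse cubic model. As an example consider

$$
P(u)=(u+b\varepsilon)\big((u-1)^2+\varepsilon^2\big),\qquad b>0 .
$$

We show that for

$$
\sqrt{13/40}<b<1/\sqrt2 \tag{5.1}
$$

and all sufficiently small $\varepsilon$, the $D$-optimal design on $[0,\infty)$ has five support points.

In the notation of the proof of Theorem 3.2 we have $l_0=0$, $l_1=3$, $c_0=-1/b$ and $c_1=1$. The set $\Gamma$ consists of the curve $\omega_1(y)(1,y,y^2,y^3)^T$ and the segment from the origin to $w=(0,0,0,-1/(4b))^T$. For a four-point design with equal weights, (2.2) states that the squares of its Lagrange functions sum to at most one. There are two candidates for a $D$-optimal four-point design on $\Gamma$.

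The first has all four points on the curve. With $y=\tan\varphi$, the coordinates of the curve span the trigonometric polynomials of degree two in $2\varphi$ which vanish at $\varphi=\pi/2$. The five functions

$$\frac{\sin5(\varphi-\varphi_i)}{5\sin(\varphi-\varphi_i)},\qquad\varphi_i\in\{\pm\pi/10,\ \pm3\pi/10,\ \pi/2\},$$

have squares summing to one. Hence the unique optimum on the curve is supported at $\varphi=\pm\pi/10,\pm3\pi/10$. The coefficients of $y^3\omega_1$ in its four Lagrange functions are $\pm1/\cos\varphi_i$, and their squares sum to $8$. Condition (2.2) holds at $w$ only if $8/(16b^2)\le1$, that is $b\ge1/\sqrt2$.

The second candidate consists of $w$ and three points on the curve. These must be optimal for the vector $\omega_1(y)(1,y,y^2)^T$. The Lagrange functions of this smaller problem at $y=0,\pm\sqrt{3/5}$ satisfy

$$
1-\sum L_i^2(y)=\omega_1^2(y)\,y^2\Big(y^2-\frac35\Big)^2\Big(y^2+\frac{26}5\Big),
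$$

so these three points give its unique optimum. On the curve, the Lagrange function belonging to $w$ equals $\pm4b\,\omega_1(y)\,y(y^2-3/5)$. Condition (2.2) therefore requires $16b^2\le26/5$, that is $b\le\sqrt{13/40}$.

In the range (5.1) neither candidate is optimal. The limiting argument in the proof of Theorem 3.2 gives at least five support points for small $\varepsilon$, and Theorem 3.1 gives exactly five.

In applications the nominal denominator indicates how many points a numerical search should allow. If its coefficients are nonnegative, a saturated design suffices for every criterion that is monotone in the Loewner ordering. Otherwise $N^*$ points suffice, and no smaller bound can be given in terms of the degrees and the number of complex poles.

## References

Cobby, J. M., Chapman, P. F. and Pike, D. J. (1986). Design of experiments for estimating inverse quadratic polynomial responses. *Biometrics* **42**, 659–664.

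Dette, H. (1990). A generalization of $D$- and $D_1$-optimal designs in polynomial regression. *Annals of Statistics* **18**, 1784–1804.

Dette, H., Haines, L. M. and Imhof, L. (1999). Optimal designs for rational models and weighted polynomial regression. *Annals of Statistics* **27**, 1272–1293.

Dette, H. and Kiss, C. (2009). Optimal experimental designs for inverse quadratic regression models. *Statistica Sinica* **19**, No. 4. arXiv:0809.4938.

Dette, H. and Kiss, C. (2012). Optimal designs for rational regression models. SFB 823 Discussion Paper 5/2012.

Dette, H. and Melas, V. B. (2011). A note on the de la Garza phenomenon for locally optimal designs. *Annals of Statistics* **39**, 1266–1281.

Dette, H. and Schorning, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. *Annals of Statistics* **41**, 1260–1267.

Haines, L. M. (1992). Optimal design for inverse quadratic polynomials. *South African Statistical Journal* **26**, 25–41.

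He, Z., Studden, W. J. and Sun, D. (1996). Optimal designs for rational models. *Annals of Statistics* **24**, 2128–2147.

Imhof, L. A. and Studden, W. J. (2001). $E$-optimal designs for rational models. *Annals of Statistics* **29**, 763–783.

Karlin, S. and Studden, W. J. (1966a). Optimal experimental designs. *Annals of Mathematical Statistics* **37**, 783–815.

Karlin, S. and Studden, W. J. (1966b). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Wiley, New York.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* **12**, 363–366.

Kiefer, J. and Wolfowitz, J. (1965). On a theorem of Hoel and Levine on extrapolation designs. *Annals of Mathematical Statistics* **36**, 1627–1655.

Nelder, J. A. (1966). Inverse polynomials, a useful group of multi-factor response functions. *Biometrics* **22**, 128–141.

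Papp, D. (2012). Optimal designs for rational function regression. *Journal of the American Statistical Association* **107**, 400–411. See Corollary 18 of arXiv:1009.1444.

Yang, M. (2010). On the de la Garza phenomenon. *Annals of Statistics* **38**, 2499–2524.

Yang, M. and Stufken, J. (2012). Identifying locally optimal designs for nonlinear models: a simple extension with profound consequences. *Annals of Statistics* **40**, 1665–1681.
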